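# Blow-up and Cavitation in One-Dimensional Gas Dynamics by On/Off-Switching

Claude

*Autonomous unpublished manuscript*

We consider frictionless flow of a polytropic gas in an infinite pipe with one ideal valve, which is either fully open or fully closed. The switching times are the controls, and no minimal length of the phases is prescribed. Such a valve supplies neither mass nor energy. Nevertheless, for the full Euler equations with any adiabatic exponent $\gamma>1$ and any uniform flow of small nonzero Mach number, we construct switching times with a finite accumulation point that drive the temperature at the valve to infinity and the density to zero. The velocity also blows up if $\gamma<3$, and the pressure does if $\gamma>5/3$.

For the isentropic equations with $\gamma\ge1$ we find the sharp order of the number of switchings needed to leave the small data regime. If the data have small size $\delta$ in supremum norm and total variation, then up to $\kappa\delta^{-2}$ arbitrarily placed off-phases give a global solution of amplitude $O(\delta)$. Starting from a uniform flow of size $\delta$, at most $C(\delta^{-2}+\ln(1/\varepsilon))$ suitably placed off-phases push the density at the valve below $\varepsilon$.

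**Keywords:** on/off-control; Euler equations; valve; blow-up; vacuum

**AMS Subject Classification:** 35L65; 35B44; 35Q31; 76N15; 93C30

## 1. Introduction

The subject of this paper is the control of entropy solutions of the Euler equations

$$
\begin{gathered}
\rho_t+(\rho u)_x=0,\qquad(\rho u)_t+(\rho u^2+p)_x=0,\\
\Big(\frac{\rho u^2}{2}+\frac{p}{\gamma-1}\Big)_t+\Big(\frac{\rho u^3}{2}+\frac{\gamma pu}{\gamma-1}\Big)_x=0,\qquad\gamma>1,
\end{gathered}\tag{1.1}
$$

and of their isentropic version

$$
\rho_t+(\rho u)_x=0,\qquad(\rho u)_t+(\rho u^2+p)_x=0,\qquad p=\rho^\gamma/\gamma,\quad\gamma\ge1,\tag{1.2}
$$

by a valve at $x=0$. During an on-phase the gas flows freely on $\mathbb R$. During an off-phase there is a rigid wall at $x=0$. System (1.2) includes isothermal gas ($\gamma=1$) and shallow water ($\gamma=2$).

Pfaff and Ulbrich [20] developed a sensitivity and adjoint calculus for this type of control of a scalar conservation law. They single out systems, and valves in gas and water networks in particular, as an important further goal. Their analysis starts from the fact that every choice of switching times gives a global solution with values in a fixed compact set [20, Cor. 3.1]. We determine to what extent this fact survives in gas dynamics.

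One might expect it to hold for all small data. The valve does no work, and in the acoustic approximation no switching can increase the amplitude. Without a valve, data of small variation give global small solutions by Glimm's theorem [14], and for (1.2) small oscillation is enough by the theorem of Glimm and Lax [15]. We show that the expectation is false.

For (1.1), infinitely many switchings in finite time turn a uniform flow of arbitrarily small Mach number into a solution with unbounded temperature. We obtain the exact growth exponents of all state variables (Theorem 4.2). For (1.2) and data of size $\delta$, the critical number of switchings has order $\delta^{-2}$. Below it every solution stays small (Theorem 4.3). Above it suitable switching times violate any given positive lower bound on the density, once $\delta$ is small (Theorem 4.4 and Corollary 4.5). As in [20], the phases may be arbitrarily short, and both constructions use this freedom.

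Well-posedness and optimal control for networks of pipes and canals are treated in [9] for data and controls of small total variation. Each switching emits waves of size $\delta$, so a theory of small variation cannot go beyond order $\delta^{-1}$ switchings. For $\gamma=1$, Nishida's theorem [19] gives existence for any finite number of switchings, with bounds that depend on that number. Riemann solvers for valves and their chattering are studied in [2, 10], stability under switching for linear hyperbolic systems in [1], and sensitivities for the generalized Riemann problem for systems in [3].

Blow-up through a wave pattern that repeats on shrinking scales is known for specially designed systems [16, 22]. For the $p$-system, blow-up of the total variation is obtained in [6] for front tracking approximations with inexact wave speeds. Young [22] also obtains blow-up from small data for two Burgers equations coupled at the boundary, and points to the need for an energy condition. Our examples are exact solutions of the physical equations, and the coupling produces no energy. In several space dimensions amplitudes can blow up by focusing, see [17], but that mechanism is absent here. The heating in Theorem 4.2 is reminiscent of the heating by repeated shocks in resonance tubes [21].

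The order $\delta^{-2}$ corresponds to Glimm's condition for $2\times2$ systems that the product of oscillation and total variation be small [14]. His theorem cannot be applied phase by phase, since each restart loses a constant factor. We construct a functional that grows by only $O(\delta^3)$ per phase. For the converse we use weakly nonlinear geometric optics in the spirit of [13] and compute the third order wave that returns to the valve. A long opening followed by a short one amplifies the pressure difference across the valve, and the reverse order damps it.

We define solutions in §2 and collect their basic properties in §3. The main results are stated in §4 and proved in §5.

## 2. Formulation of the on/off-switching problem

We write both systems as $U_t+F(U)_x=0$ on the set of states with $\rho,p>0$, and put

$$
c=\sqrt{\gamma p/\rho},\qquad\theta=\frac{\gamma-1}{2},\qquad k=\frac{\gamma+1}{4}=\frac{1+\theta}{2}.
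$$

Both systems are invariant under dilations of $(t,x)$, under the reflection $(x,u)\mapsto(-x,-u)$, and under the scalings

$$
(x,\rho,u,p)\mapsto(bx,\,a\rho,\,bu,\,ab^2p),\qquad a,b>0,\tag{2.1}
$$

where $b=a^\theta$ in the case of (1.2). Unless stated otherwise, constants depend only on $\gamma$.

### 2.1 Solutions to initial value problems

We use the following classical results, see [4, 5, 7, 14, 18].

**Theorem 2.1** *Let $\bar U$ be a constant state. If $\|U_0-\bar U\|_\infty+\mathrm{TV}(U_0)$ is small enough, the Cauchy problem has a global entropy solution for which this quantity stays below a constant multiple of its initial value. It is the only entropy solution for which the quantity stays small. It is the $\mathrm L^1_{\rm loc}$-limit of Glimm's approximations with an equidistributed sampling sequence, and for Riemann data it is Lax's solution.*

*Two such solutions that agree on $[a,b]$ at time $t_0$ agree on $[a+\Lambda(t-t_0),b-\Lambda(t-t_0)]$ at time $t\ge t_0$. Here $\Lambda$ depends only on a compact set containing their values.*

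We call these solutions, and their images under translations and the above symmetries, *standard solutions*.

### 2.2 Solutions to on/off-switching problems

A *schedule* $\sigma$ is a finite or infinite sequence

$$
0=\sigma^0_{\rm on}<\sigma^1_{\rm off}<\sigma^1_{\rm on}<\sigma^2_{\rm off}<\cdots.
$$

Its on-phases are $[\sigma^n_{\rm on},\sigma^{n+1}_{\rm off}[$ and its off-phases are $[\sigma^n_{\rm off},\sigma^n_{\rm on}[$. The last phase of a finite schedule may be of either type and lasts forever. The number of off-phases is $n_\sigma$.

As usual, a wall is described by reflection. We let $U^\pm$ be the function that equals $U$ for $\pm x>0$ and is extended to $\mathbb R$ with $\rho,p$ even and $u$ odd.

**Definition 2.2** (Solution) Assume that the switching times do not accumulate before $T\le\infty$. Let $U\in\mathrm C([0,T[;\mathrm L^1_{\rm loc}(\mathbb R))$ satisfy $U(t)\in\mathrm{BV}(\mathbb R)$ for all $t$ and take values in a compact set of states on each compact time interval. We call $U$ a *solution* if for every $t_0\in[0,T[$ there is $r>0$ such that on each rectangle $[t_0,t_0+r]\times[x_0-r,x_0+r]$, $x_0\in\mathbb R$:

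(i) $U$ coincides with a standard solution, if $t_0$ belongs to an on-phase;

(ii) each of $U^+$ and $U^-$ coincides with a standard solution, if $t_0$ belongs to an off-phase.

Thus the total variation of a solution may be large, but locally the solution is the classical one.

### 2.3 Example: A valve in linear acoustics

Linearize (1.2) at $(\rho,u)=(1,0)$. Then $w=\rho-1+u$ travels to the right and $z=\rho-1-u$ travels to the left. An open valve imposes

$$
w(t,0+)=w(t,0-),\qquad z(t,0-)=z(t,0+),
$$

and a closed valve imposes $w(t,0\pm)=z(t,0\pm)$. The schedule only decides into which half of the pipe each incoming value is sent. Hence $\max(\|w\|_\infty,\|z\|_\infty)$ never increases. The effects described below are purely nonlinear.

## 3. General and structural properties

**Lemma 3.1** (Uniqueness and local existence)

*(i) There is at most one solution for given data and schedule. If $0\notin[a,b]$, the last assertion of Theorem 2.1 holds for any two solutions, even with different schedules.*

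*(ii) If $U_0\in\mathrm{BV}(\mathbb R)$ is uniformly close enough to a constant state, then a solution with open valve exists for a short time.*

*(iii) In an on-phase $U$ is an entropy solution on $\mathbb R$, and in an off-phase so are $U^\pm$. For solutions of (1.2) with values close to a state at rest, we have $U(t,0-)=U(t,0+)$ for almost all $t$ in on-phases and $u(t,0\pm)=0$ for almost all $t$ in off-phases.*

*Proof.* Consider the set of times up to which an assertion of (i), or the first assertion of (iii), holds. It is closed by continuity in $\mathrm L^1_{\rm loc}$. By Theorem 2.1 and Definition 2.2 it extends to the right of each of its points. This proves these assertions.

For (ii), the variation of $U_0$ is small on all sufficiently short intervals. Extend each such restriction by constants and solve. The resulting standard solutions fit together for a short time.

Finally, the Rankine–Hugoniot condition at $x=0$ gives equality of the fluxes on both sides. For (1.2), $F$ is injective near a state at rest. Applying this to $U$ or to $U^\pm$ gives the statement on traces. ∎

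Next we recall the acoustic waves of (1.1), see [11]. Let a wave run into gas with pressure $p$ and sound speed $c$, and let it change the velocity by $Mc$ in modulus. Behind the wave, pressure and sound speed are

$$
\begin{aligned}
&p\,(1-\theta M)^{\gamma/\theta},&&c\,(1-\theta M)&&\text{for a rarefaction},\\
&p\,\Pi(M),&&c\,\Gamma(M)&&\text{for a shock},
\end{aligned}\tag{3.1}
$$

where

$$
\Pi(M)=1+\gamma M\big(kM+\sqrt{1+k^2M^2}\big),\qquad\Gamma(M)^2=1+\theta^2M^2+2\theta M\sqrt{1+k^2M^2}.
$$

Since $(1+\theta M)^{\gamma/\theta}=1+\gamma M+\gamma kM^2+\frac13\gamma kM^3+O(M^4)$, we can write

$$
\begin{aligned}
\Pi(M)&=(1+\theta M)^{\gamma/\theta}e^{\pi(M)},&\pi(M)&=\nu M^3+O(M^4),\\
\Gamma(M)&=(1+\theta M)e^{\tau(M)},&\tau(M)&=\tfrac12\theta k^2M^3+O(M^4).
\end{aligned}\tag{3.2}
$$

Here $\pi,\tau$ are analytic near $0$, and $\nu=\gamma k(\frac k2-\frac13)=\gamma k(3\gamma-5)/24$.

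For (1.2) we use the Riemann invariants

$$
w=h+u,\qquad z=h-u,\qquad h=\int_1^\rho r^{\theta-1}\,\mathrm dr.
$$

Norms and variations are taken in the coordinates $(w,z)$. In particular, $|U|=\max(|w|,|z|)$ measures the distance from the state $(\rho,u)=(1,0)$.

The strength $\alpha$ of a 1-wave is the value of $z$ on its right minus the value on its left. The strength $\beta$ of a 2-wave is the value of $w$ on its left minus the value on its right. Shocks have positive strength. The other invariant is constant across a rarefaction. It is smaller behind a shock than ahead of it, because

$$
|[u]|=\sqrt{-[p][1/\rho]}\ge|[h]|
$$

by the Cauchy–Schwarz inequality. Shock and rarefaction curves have second order contact. So the loss across a wave of strength $s$ is

$$
g(s,h)=s_+^3G(s,h)\ge0,
$$

where $G$ is smooth and $h$ is evaluated ahead of the wave. The strengths in the Riemann problem with small states $U_l,U_r$ therefore satisfy

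$$
w_l-w_r=\beta+g(\alpha,h_l),\qquad z_r-z_l=\alpha+g(\beta,h_r).\tag{3.3}
$$

Since $g\ge0$, all states of its solution satisfy

$$
w\le\max(w_l,w_r),\qquad z\le\max(z_l,z_r).\tag{3.4}
$$

Let $\Delta>0$ be small. Between states of norm at most $\Delta$, all strengths have modulus at most $3\Delta$. Put

$$
\phi(s)=|s|-\frac{s_+^2}{24\Delta},\qquad I(s,s')=\phi(s)+\phi(s')-\phi(s+s').
$$

On $[-6\Delta,6\Delta]$ the function $\phi$ has Lipschitz constant $1$, and $\frac34|s|\le\phi(s)\le|s|$.

**Lemma 3.2** (Interaction estimate) *Let $U_l,U_m,U_r$ have norm at most $\Delta$. Let $(\alpha',\beta')$, $(\alpha'',\beta'')$ and $(\alpha,\beta)$ be the strengths for the pairs $(U_l,U_m)$, $(U_m,U_r)$ and $(U_l,U_r)$. Then*

$$
E:=|\alpha-\alpha'-\alpha''|+|\beta-\beta'-\beta''|\le C_0\Delta^2D,
$$

*where $D:=I(\alpha',\alpha'')+I(\beta',\beta'')+|\beta'\alpha''|$. Each term of $D$ is nonnegative, and $C_0$ does not depend on $\Delta$.*

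*Proof.* Let $|s|,|s'|\le3\Delta$. If both are nonpositive, then $I(s,s')=0$. If both are positive, then $I(s,s')=ss'/(12\Delta)$. If their signs differ, then $I(s,s')\ge\min(|s|,|s'|)$. Using $|\partial_sg|\le C\Delta^2$ and $|\partial_s^2g|\le C\Delta$, we find in each case

$$
|g(s+s',h)-g(s,h)-g(s',h)|\le C\Delta^2I(s,s'),\qquad s_+|s'|\le12\Delta I(s,s').
$$

By (3.3),

$$
\beta-\beta'-\beta''=g(\alpha',h_l)+g(\alpha'',h_m)-g(\alpha,h_l).
$$

Replacing $\alpha$ by $\alpha'+\alpha''$ on the right costs at most $C\Delta^2E$. Replacing $h_m$ by $h_l$ costs at most $C(\alpha''_+)^3(|\alpha'|+|\beta'|)\le C\Delta^2D$. What remains is at most $C\Delta^2I(\alpha',\alpha'')$ in modulus. The other family is symmetric. Hence $E\le C\Delta^2(E+D)$, and the claim follows for small $\Delta$. ∎

## 4. Blow-up and cavitation

The basic mechanism can be computed in closed form for isothermal gas.

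**Example 4.1** Let $\gamma=1$ in (1.2), and let the state near the open valve be $(\rho,u)=(\rho,M)$ with $0<M<1$. Define $s<M$ by $2\sinh(s/2)=M$. Closing the valve sends a shock to the left and a rarefaction to the right. They leave gas at rest with densities $\rho e^s$ and $\rho e^{-M}$.

Reopening sends a rarefaction to the left and a shock to the right. The state between them is $(\rho e^{s-M},M)$. Thus one cycle restores the velocity and multiplies the density by $e^{s-M}=1-M^3/24+O(M^5)$. If each phase is much shorter than the previous one, infinitely many cycles are completed before any two waves meet, and the density at the valve tends to zero.

For the full Euler equations the shocks also heat the gas. We write $X\asymp Y$ if $X/Y$ lies between two positive constants that depend only on $\gamma$.

**Theorem 4.2** (Blow-up for the full Euler equations) *Let $\gamma>1$. There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $T>0$, and consider (1.1) with the constant data $\rho=p=1$, $u=\delta\sqrt\gamma$.*

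*Then there is an infinite schedule with $\sigma^n_{\rm on}\to T$ for which the solution exists on $[0,T[$ and satisfies $|u|/c\le C\delta$ everywhere. For $\sigma^n_{\rm on}<t<\sigma^{n+1}_{\rm off}$ the state at the valve is a constant $(\rho_n,u_n,p_n)$, and with $X_n=1+n\delta^3$ we have*

$$
\frac{p_n}{\rho_n}\asymp X_n^{\frac{\gamma+1}{3(\gamma-1)}},\qquad
\rho_n\asymp X_n^{-\frac{5\gamma-3}{9(\gamma-1)^2}},\qquad
u_n\asymp\delta X_n^{\frac{3-\gamma}{6(\gamma-1)}},\qquad
p_n\asymp X_n^{\frac{\gamma(3\gamma-5)}{9(\gamma-1)^2}}.\tag{4.1}
$$

*In particular, the temperature $p_n/\rho_n$ tends to infinity and the density tends to zero. The velocity tends to infinity if $\gamma<3$, and the pressure does if $\gamma>5/3$.*

For air, with $\gamma=7/5$, the four exponents are $2$, $-25/9$, $2/3$ and $-7/9$.

The cycles of Example 4.1 need order $\delta^{-3}$ switchings to halve the density of a flow of size $\delta$. Schedules that let the waves interact are more efficient. The next two theorems give the optimal order for (1.2).

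**Theorem 4.3** (Well-posedness below the critical number) *Let $\gamma\ge1$. There are $\kappa,C,\delta_0>0$ with the following property. If*

$$
\|U_0\|_\infty+\mathrm{TV}(U_0)\le\delta\le\delta_0,\qquad n_\sigma\le\kappa\delta^{-2},
$$

*then (1.2) has a unique global solution in the sense of Definition 2.2. For all $t\ge0$ it satisfies $\|U(t)\|_\infty\le C\delta$ and $\mathrm{TV}(U(t))\le C/\delta$.*

**Theorem 4.4** (Cavitation above the critical number) *Let $\gamma\ge1$. There are $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $T>0$, and consider (1.2) with the constant data $\rho=1$, $u=\delta$.*

*Then there is an infinite schedule with $\sigma^n_{\rm on}\to T$ for which the solution exists on $[0,T[$. For every $\varepsilon\in\,]0,1[$, one of its first $C(\delta^{-2}+\ln(1/\varepsilon))$ off-phases contains a time $t$ with $\rho(t,0\pm)<\varepsilon$.*

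Together they describe when the state constraint $\rho\ge\varepsilon$, that is, a minimum pressure, holds for all controls.

**Corollary 4.5** *Consider (1.2) and fix $\varepsilon\in\,]0,1[$. Let $n_\varepsilon(\delta)$ be the largest $n$ such that all data with $\|U_0\|_\infty+\mathrm{TV}(U_0)\le\delta$ and all schedules with $n_\sigma\le n$ give a global solution with $\rho\ge\varepsilon$. Then*

$$
n_\varepsilon(\delta)\asymp\delta^{-2}
$$

*for all $\delta$ below a positive bound that depends on $\gamma$ and $\varepsilon$.*

*Proof.* The lower bound follows from Theorem 4.3. For the upper bound, truncate the schedule of Theorem 4.4, use uniqueness, and take $\delta^{-2}\ge\ln(1/\varepsilon)$. ∎

## 5. Proof of the main results

### 5.1 Proof of Theorem 4.2

*One cycle.* Suppose that the state near the open valve is constant, with pressure $p$, sound speed $c$ and velocity $Mc$, where $M>0$ is small. By (3.1), closing the valve produces states at rest with

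$$
(p_L,c_L)=\big(p\Pi(M),\,c\Gamma(M)\big),\qquad(p_R,c_R)=\big(p(1-\theta M)^{\gamma/\theta},\,c(1-\theta M)\big).
$$

On reopening we look for a solution of the Riemann problem that consists of a left rarefaction, a contact discontinuity and a right shock. Let $p'$, $c'$ and $u'=M'c'$ describe the state between the rarefaction and the contact. The rarefaction gives

$$
c'=\frac{c\,\Gamma(M)}{1+\theta M'},\qquad p'=\frac{p\,\Pi(M)}{(1+\theta M')^{\gamma/\theta}}.\tag{5.1}
$$

The shock requires $p'=p_R\Pi(N)$, where

$$
N=\frac{u'}{c_R}=\frac{M'\,\Gamma(M)}{(1+\theta M')(1-\theta M)}.
$$

By (3.2), this condition reads $\Phi(M,M')=0$, with

$$
\Phi(M,M')=\frac\gamma\theta\ln\frac{1+\theta M}{(1+\theta M')(1-\theta M)(1+\theta N)}+\pi(M)-\pi(N).
$$

The function $\Phi$ is analytic near the origin, and $\partial_{M'}\Phi(0,0)=-2\gamma$. For $M'=M$ we have

$$
N=\frac{Me^{\tau(M)}}{1-\theta M}=M+\theta M^2+O(M^3),\qquad(1-\theta M)(1+\theta N)=1+\theta M\big(e^{\tau(M)}-1\big).
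$$

Using $2k-1=\theta$, we obtain

$$
\Phi(M,M)=-\big(\tfrac12\gamma\theta k^2+3\nu\theta\big)M^4+O(M^5)=-\gamma\theta^2kM^4+O(M^5).
$$

The implicit function theorem gives a solution

$$
M'=M-\mu M^4+O(M^5),\qquad\mu=\tfrac12\theta^2k>0.\tag{5.2}
$$

In particular, $0<M'<M$. The rarefaction moves to the left, while the contact and the shock move to the right. So $(p',c',u')$ is the new state at the valve, and the cycle can be repeated.

*Iteration.* Start with $M_0=\delta$. By (5.2), $M_{n+1}^{-3}-M_n^{-3}=3\mu+O(M_n)$ and $M_n-M_{n+1}\ge\frac\mu2M_n^4$. Hence

$$
(\delta/M_n)^3\asymp X_n,\qquad\sum_nM_n^4\le2\delta/\mu.
$$

From (3.2), (5.1) and (5.2) we get, with errors $O(M_n^4)$,

$$
\ln\frac{M_n}{M_{n+1}}=\mu M_n^3,\qquad\ln\frac{c_{n+1}}{c_n}=\tfrac12\theta k^2M_n^3,\qquad\ln\frac{p_{n+1}}{p_n}=\nu M_n^3.
$$

The errors are summable. Therefore

$$
c_n\asymp(\delta/M_n)^{k/\theta},\qquad p_n\asymp(\delta/M_n)^{\nu/\mu}.
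$$

Since $\rho_n=\gamma p_n/c_n^2$ and $u_n=M_nc_n$, this gives (4.1). The Mach number in the waves of the $n$-th cycle is $O(M_n)$.

*Switching times.* The states and wave speeds found above do not depend on the switching times, which we now denote by $t_1<t_2<\cdots$. Let $\underline\lambda_j>0$ and $\overline\lambda_j$ be the smallest and largest moduli of the wave speeds produced at $t_j$. Put $t_1=1$ and $t_{j+1}=t_j+\ell_j$, where

$$
\ell_1=1,\qquad\ell_{j+1}=\tfrac13\ell_j\min\big(1,\underline\lambda_j/\overline\lambda_{j+1}\big).
$$

Then $t_j\to t_*<\infty$ and $t_*-t_{j+1}\le\frac32\ell_{j+1}$.

For $t_{j+1}\le t<t_*$, the waves produced at $t_j$ lie in $|x|\ge\underline\lambda_j\ell_j$, and those produced at $t_{j+1}$ lie in $|x|\le\frac12\underline\lambda_j\ell_j$. So no two waves interact before $t_*$. The Riemann solutions therefore fit together. After the scaling (2.1) each of them has size $O(\delta)$, so the result is a solution in the sense of Definition 2.2. A dilation makes $t_*=T$. ∎

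### 5.2 A functional for switched flows

From now on we consider (1.2). We use a functional of Glimm type in which waves moving towards the valve have weight of order one, while waves moving away have weight of order $\delta^2$. To pass from step functions to BV functions we use monotonicity under the removal of states, an idea known for Glimm's functional, cf. [8].

Let $A,B\ge1$ be constants and put $\Delta=8B\delta$. We first choose $A$, then $B$, and then take $\delta$ small. A *string* is a finite sequence

$$
(U_{-L},\dots,U_{-1}\mid U_1,\dots,U_N),\qquad L,N\ge1,
$$

of states of norm at most $\Delta$, whose two end states have norm at most $\delta$. The bar represents the valve. We number the jumps consecutively, giving the number $0$ to $(U_{-1},U_1)$. Let $(\alpha_i,\beta_i)$ be the strengths of jump $i$. Define

$$
W=\sum_{i>0}\phi(\alpha_i)+\sum_{i<0}\phi(\beta_i),\qquad V=\sum_i\big(\phi(\alpha_i)+\phi(\beta_i)\big),\qquad Q=\sum_{i<j}|\beta_i\alpha_j|,
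$$

$$
P^+=\max_{1\le j\le N}\Big|w(U_N)+\sum_{i\ge j}\beta_i\Big|,\qquad P^-=\max_{1\le j\le L}\Big|z(U_{-L})+\sum_{i\le-j}\alpha_i\Big|,
$$

and

$$
\Psi=W+A\Delta^2(V+Q)+(P^+-3B\delta)_++(P^--3B\delta)_+.
$$

Let $\Psi^+$ be the sum of the terms of $\Psi$ that involve only states to the right of the bar. Define $\Psi^-$ in the same way on the left. The remaining terms add up to at most $A\Delta^2\big(6\Delta+(3\Delta+\frac43W)^2\big)$. Hence

$$
\Psi^-+\Psi^+\le\Psi\le\Psi^-+\Psi^++7A\Delta^3\qquad\text{if }\Psi^-+\Psi^+\le\Delta.\tag{5.3}
$$

Fix $A\ge3C_0$ so large that $g(s,h)\le A\Delta^2\phi(s)$ for $|s|\le3\Delta$. Summing (3.3) over the jumps to the right of $U_j$ gives

$$
|z(U_j)-z(U_N)|\le2\Psi^+,\qquad|w(U_j)|\le3B\delta+\Psi^+\qquad(j\ge1).\tag{5.4}
$$

The same holds on the left with $w$ and $z$ exchanged.

We consider two operations on strings.

- A *deletion* removes a state other than the two end states.
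- An *insertion* places between two neighbors a state that occurs in the solution of their Riemann problem. At jump $0$, the new state may be put to the right of the bar if it lies to the right of the 1-wave. It may be put to the left of the bar if it lies to the left of the 2-wave.

**Lemma 5.1** *If a string satisfies $\Psi\le B\delta$, then its states have norm at most $\Delta/2$. A deletion or an insertion turns it into a string and does not increase $\Psi$.*

*Proof.* The first assertion follows from (5.4). An inserted state thus has norm at most $\Delta/2+C\Delta^3\le\Delta$.

An insertion separates two waves or splits a rarefaction. It leaves $W$, $V$ and $Q$ unchanged, because $\phi$ is linear on negative strengths and the 1-wave of a Riemann solution lies to the left of the 2-wave.

Any new sum in the definition of $P^+$ lies between two old ones, unless the insertion is at jump $0$. In that case it lies between an old sum and

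$$
w(U_N)+\sum_{i\ge0}\beta_i=w(U_{-L})-\sum_{i<0}\beta_i-\sum_ig(\alpha_i,\cdot).
$$

The right-hand side has modulus at most $\delta+2\Psi\le3B\delta$. So $(P^+-3B\delta)_+$ is unchanged. The same applies to $P^-$.

A deletion merges two jumps. We use the notation of Lemma 3.2. The sum $W$ increases by at most $E$. If one of the two jumps is jump $0$, then $W$ merely loses a term. At most one of $P^\pm$ increases, and by at most $E$. The sum $V+Q$ increases by at most $(1+\frac43V)E-D$. For small $\delta$,

$$
A\Delta^2\big(1+\tfrac43V\big)\le A\Delta^2+\tfrac43B\delta\le1.
$$

Hence $\Psi$ increases by at most $3E-A\Delta^2D\le0$. ∎

Now let $U\in\mathrm{BV}(\mathbb R)$ satisfy $\|U\|_\infty\le\Delta$ and $|U(\pm\infty)|\le\delta$. A *sample* of $U$ is a string formed by $U(-\infty)$, the values at finitely many nonzero continuity points in increasing order, and $U(+\infty)$. The bar is placed at $x=0$.

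We define $\Psi(U)$ and $\Psi^\pm(U)$ as suprema over all samples. Points on the two sides can be chosen independently, so (5.3) and (5.4) carry over.

The functional $\Psi$ is lower semicontinuous under $\mathrm L^1_{\rm loc}$-convergence of such functions with fixed limits at $\pm\infty$. Indeed, it is continuous in the states of a string, and each sample of the limit can be approximated using points at which a subsequence converges.

**Lemma 5.2** *Let $U_0$ be a function as above with $\Psi(U_0)\le B\delta$. Then the problem with permanently open valve has a global solution. It has the same limits at $\pm\infty$ as $U_0$, and*

$$
\|U(t)\|_\infty\le\Delta/2,\qquad\Psi(U(t))\le\Psi(U_0),\qquad\max(w,z)\le\sup\max(w_0,z_0).
$$

*Proof.* Apply Glimm's scheme on a fixed grid with a cell boundary at $x=0$, starting from samples of $U_0$. One step inserts the newly sampled states and then deletes the old states other than the end states. Since 1-waves have negative speed and 2-waves have positive speed, the insertions at jump $0$ are of the permitted type. By Lemma 5.1 and (3.4), the three bounds hold at all time levels.

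The variation of $U_0$ is small on short intervals. For a short time, the approximations therefore coincide locally with those for data of small variation. They converge to the solution of Lemma 3.1(ii).

The bound on $\Psi$ bounds the total variation. By the equation, the solution is then Lipschitz continuous in time for the $\mathrm L^1(\mathbb R)$-distance. So its limits at $\pm\infty$ do not change, and the three bounds pass to the limit.

Consider the maximal time interval on which the solution exists with these bounds. If it had a finite endpoint, the solution would have a limit there. This limit would satisfy the same bounds by lower semicontinuity, and the argument above would extend the solution. ∎

**Proposition 5.3** *There are $\kappa,C,\delta_0>0$ with the following property. Let $\|U_0\|_\infty\le\delta\le\delta_0$ and $n_\sigma\le\kappa\delta^{-2}$. Let $\omega\le\delta$ be the sum of the variations of $U_0$ on $x<0$ and on $x>0$. Then the solution is global and satisfies*

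$$
\|U(t)\|_\infty\le C\delta,\qquad\max(w,z)\le\sup\max(w_0,z_0),\tag{5.5}
$$

$$
\delta^2\,\mathrm{TV}(U(t))+\sup_{x<0}|w(t,x)-w_0(-\infty)|+\sup_{x>0}|z(t,x)-z_0(+\infty)|\le C\big(\omega+(n_\sigma+1)\delta^3\big).\tag{5.6}
$$

*Proof.* Put $S(t)=\Psi^-(U(t))+\Psi^+(U(t))$. In a sample of $U_0$, the strengths of the jumps $i\ne0$ have total modulus at most $C\omega$. Hence $P^\pm\le\delta+C\omega$. We can therefore fix $B$ such that, for small $\delta$,

$$
S(0)\le C\omega\le B\delta/6.
$$

Suppose that a phase begins at $t_0$ and that $S(t_0)\le B\delta/3$. If it is an on-phase, Lemma 5.2 and (5.3) give a solution throughout the phase with

$$
S(t)\le S(t_0)+7A\Delta^3.\tag{5.7}
$$

If it is an off-phase, we apply Lemma 5.2 to $U^+(t_0)$ and to $U^-(t_0)$. This is possible because $2S(t_0)+7A\Delta^3\le B\delta$. Both solutions are symmetric by uniqueness, so their halves define $U$. By (5.3),

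$$
2\Psi^\pm(U(t))\le\Psi(U^\pm(t))\le\Psi(U^\pm(t_0))\le2\Psi^\pm(U(t_0))+7A\Delta^3.
$$

Adding the two inequalities gives (5.7) again.

There are at most $2n_\sigma+1$ phases. Choose $\kappa$ and $\delta_0$ such that $7A\Delta^3(2n_\sigma+1)\le B\delta/6$. Then the induction over the phases closes and gives $S(t)\le C(\omega+(n_\sigma+1)\delta^3)$.

Now (5.5) follows from Lemma 5.2, since reflection only exchanges $w$ and $z$. Estimate (5.6) follows from (5.4) and $\mathrm{TV}(U(t))\le CS(t)/\Delta^2+2\Delta$. ∎

### 5.3 The wave that returns to the valve

We study a valve that separates gas at rest and is opened twice. Let $d>0$ be small, and assume

$$
u_0(0\pm)=0,\qquad\rho_0(0-)=1,\qquad\rho_0(0+)=e^{-d},\qquad\omega\le d^4,\tag{5.8}
$$

with $\omega$ as in Proposition 5.3. The valve is open exactly on one of the sets

$$
\mathcal A=[0,3[\,\cup\,[4,5[,\qquad\mathcal B=[0,1[\,\cup\,[2,5[.
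$$

Proposition 5.3, applied with $\delta=2d$ and $n_\sigma=2$, gives a global solution.

Fix $\varphi\in\mathrm C_c^\infty(]2,6[)$ with $\varphi\ge0$ and $\int\varphi=1$. For a function $f$ of time, define the average

$$
\langle f\rangle=\frac{kd}2\int f(t)\,\varphi\Big(\frac{kdt}2\Big)\,\mathrm dt.
$$

Finally, put

$$
D_1(s)=2(2/s)^{3/2},\qquad D_2(s)=1+(2/s)^3,\qquad K_i=\frac{k^2}{48}\int D_i\varphi\,\mathrm ds.
$$

Since $D_2-D_1=(1-(2/s)^{3/2})^2$, we have $0<K_1<K_2$.

**Lemma 5.4** *For the schedule $\mathcal A$ and uniformly over the data (5.8), we have as $d\to0$*

$$
\langle\ln\rho(\cdot,0-)\rangle=-K_1d^3+o(d^3),\qquad\langle\ln\rho(\cdot,0+)\rangle=-d-K_2d^3+o(d^3).
$$

*For the schedule $\mathcal B$ the same holds with $K_1$ and $K_2$ exchanged.*

*Proof.* We argue along an arbitrary sequence of data with $d\to0$. Let $\chi$ be the indicator function of $\mathcal A$ or $\mathcal B$.

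*Step 1: Reduction to a half-line.* On the right half of the pipe, we use (2.1) to make $\rho_0(0+)=1$. The left half is reflected onto $x>0$. By Proposition 5.3 and Lemma 3.1(iii), we obtain in both cases an entropy solution on $x>0$ with

$$
|w|+\mathrm{TV}(U(t))\le Cd,\qquad|z|\le Cd^3,\qquad|U(0,x)|\le Cd^4,\tag{5.9}
$$

$$
w(t,0+)=\pm d\chi(t)+O(d^2)\quad\text{for almost all }t.\tag{5.10}
$$

The upper sign belongs to the right half. Moreover, $u(t,0+)=0$ for almost all $t>5$.

Put $a_\pm=\rho-1\pm\rho u$ and $H=\rho u^2+p-p(1)-(\rho-1)$. Then (1.2) is equivalent to

$$
(a_+)_t+(a_++H)_x=0,\qquad(a_-)_t-(a_-+H)_x=0.\tag{5.11}
$$

We also have the entropy inequality $\eta_t+q_x\le0$, where

$$
\eta=\tfrac12\rho u^2+\int_1^\rho(\rho-r)r^{\gamma-2}\,\mathrm dr,\qquad q=u\big(\eta+p-p(1)\big).
$$

Taylor expansion gives $a_+=w+O(|U|^2)$ and $\eta=\frac14(w^2+z^2)+O(|U|^3)$, as well as

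$$
H=\tfrac k2w^2+O(|w|^3+|wz|+z^2),\qquad q-\eta=\tfrac k6w^3+O(w^4+|z|w^2+z^2).
$$

By (5.9), therefore,

$$
H=\tfrac k2w^2+O(dw^2+d^5),\qquad q-\eta=\tfrac k6w^3+O(d^2w^2+d^6).\tag{5.12}
$$

*Step 2: The outgoing wave.* Put $s=kdt$, $y=x-t$ and $v^d(s,y)=w(t,x)/d$. For $y>-s/(kd)$ we have

$$
\Big(\frac{a_+}d\Big)_s+\Big(\frac H{kd^2}\Big)_y=0,\qquad\Big(\frac\eta{d^2}\Big)_s+\Big(\frac{q-\eta}{kd^3}\Big)_y\le0.
$$

By (5.9), both $a_+/d$ and $H/d^2$ are uniformly bounded and have uniformly bounded variation in $y$. The first equation then bounds the variation of $a_+/d$ in $s$. Since $v^d=a_+/d+O(d)$, a subsequence of $v^d$ converges in $\mathrm L^1_{\rm loc}$. Its limit $v$ is bounded, has uniformly bounded variation in $y$, and satisfies

$$
v_s+(v^2/2)_y=0,\qquad(v^2/4)_s+(v^3/6)_y\le0.
$$

Test the first equation of (5.11) with $\psi(kdt,x-t)/d$, where $\psi\in\mathrm C_c^\infty(\mathbb R^2)$. By (5.9) and (5.10), the limit is

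$$
\iint_{s>0}\Big(v\psi_s+\frac{v^2}2\psi_y\Big)\,\mathrm dy\,\mathrm ds\pm\int\chi(t)\psi(0,-t)\,\mathrm dt=0.
$$

Thus $v(0,y)=\pm\chi(-y)$. For BV solutions of Burgers' equation, one strictly convex entropy inequality implies all others, see [12]. So $v$ is the unique entropy solution with these data, and the whole sequence converges.

*Step 3: Localization of the energy.* By (5.12), $|q-\eta|\le C'kd\,\eta+Cd^6$ for some constant $C'$. Also $|q|\le2\eta$. Within the triangle $x+2t<24/(kd)$, integrate the entropy inequality over the two regions

$$
x>(1+C'kd)t\qquad\text{and}\qquad0<x<(1-C'kd)(t-5).
$$

No energy enters through $x=0$ for $t>5$, or through the slanted side of the triangle. The inflow through the two remaining lines is at most $Cd^6$ per unit time. The initial energy in the triangle is $O(d^7)$. With $Y=5+12C'$, it follows that

$$
\int_{|x-t|>Y}w^2\,\mathrm dx\le Cd^5\tag{5.13}
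$$

on every time slice of the triangle.

*Step 4: The incoming wave.* Test the second equation of (5.11) with $\zeta=\varphi(kd(t+x)/2)$. The support of $\zeta$ lies in the triangle, and $\zeta_t=\zeta_x$. We obtain

$$
\int(a_-+H)(t,0+)\,\zeta(t,0)\,\mathrm dt=-\iint H\zeta_x\,\mathrm dx\,\mathrm dt+\int(a_-\zeta)(0,x)\,\mathrm dx.
$$

The last integral is $O(d^3)$. For small $d$, the valve is closed wherever $\zeta(t,0)\ne0$. At almost all such times $h=z=O(d^3)$ at the valve, so that

$$
a_-+H=p-p(1)=\ln\rho+O(d^6).
$$

By (5.12) and (5.13),

$$
\iint H\zeta_x\,\mathrm dx\,\mathrm dt=\frac{kd^2}4\iint(v^d)^2\,\varphi'\Big(s+\frac{kdy}2\Big)\,\mathrm dy\,\mathrm ds+O(d^3).
$$

By Steps 2 and 3, the double integral on the right tends to $\iint v^2\varphi'(s)\,\mathrm dy\,\mathrm ds$.

Let $D(s)$ be the sum of the cubes of the shock heights of $v(s,\cdot)$. Then $\frac{\mathrm d}{\mathrm ds}\int v^2\,\mathrm dy=-D(s)/6$. Integrating by parts and multiplying by $kd/2$, we find in the normalized variables

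$$
\langle\ln\rho(\cdot,0+)\rangle=-\frac{k^2d^3}{48}\int D\varphi\,\mathrm ds+o(d^3).\tag{5.14}
$$

*Step 5: The shock heights.* Up to translations and the symmetry $(y,v)\mapsto(-y,-v)$, only two initial functions occur:

$$
v_1=\mathbb 1_{]-4,-1[}+\mathbb 1_{]0,1[},\qquad v_2=\mathbb 1_{]-1,0[}+\mathbb 1_{]1,4[}.
$$

For $v_1$, both shocks reach the rarefaction centered at $0$ at time $s=2$. For $2<s<8$ they lie at $y=s-\sqrt{2s}$ and $y=\sqrt{2s}$, and both have height $\sqrt{2/s}$. The rarefaction centered at $-4$ does not reach them before $s=8$. Thus $D=D_1$ on $]2,6[$.

For $v_2$, the shock starting at $0$ lies at $y=s/2$. For $s>2$ it separates the states $(y+1)/s$ and $(y-1)/s$, so its height is $2/s$. The shock starting at $4$ keeps height $1$ until $s=6$. Thus $D=D_2$ on $]2,6[$.

For $\mathcal A$, the right half of the pipe leads to $v_2$ and the left half to $v_1$. For $\mathcal B$ the roles are exchanged. The lemma now follows from (5.14). ∎

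**Corollary 5.5** (Three moves) *There are $d_0,\kappa_1,C_1>0$ with the following property. Assume (5.8) with $d\le d_0$. For a time $t'$ write*

$$
\ell'=\ln\rho(t',0-),\qquad d'=\ln\frac{\rho(t',0-)}{\rho(t',0+)}.
$$

*For each of the requirements*

$$
\text{(a) }d'\ge d+\kappa_1d^3,\qquad\text{(b) }d'\le d-\kappa_1d^3,\qquad\text{(c) }\ell'\le-\kappa_1d^3,
$$

*there are a schedule $\mathcal A$ or $\mathcal B$ and a time $t'\in\,]5,12/(kd)[$ at which the requirement holds, together with*

$$
u(t',0\pm)=0,\qquad|d'-d|\le C_1d^3,\qquad\ell'\le C_1d^4.\tag{5.15}
$$

*Proof.* The three statements in (5.15) hold for almost all $t'>5$. The first is Lemma 3.1(iii). The second follows from (5.6), since $h=w=z$ when $u=0$. The third follows from (5.5), since $\ln\rho\le h$ and $\sup\max(w_0,z_0)\le d^4$.

Take $\kappa_1=\frac12\min(K_1,K_2-K_1)$. By Lemma 5.4, requirements (a) and (c) hold on average for $\mathcal A$, and (b) holds on average for $\mathcal B$. Hence each of them holds on a set of times of positive measure. ∎

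### 5.4 Proof of Theorem 4.3 and Theorem 4.4

*Proof of Theorem 4.3.* Existence and the bounds follow from Proposition 5.3. Uniqueness is Lemma 3.1(i). ∎

*Proof of Theorem 4.4.* Close the valve at time $1$. By (3.3), this produces states at rest with $h=\delta+O(\delta^3)$ on the left and $h=-\delta$ on the right. The logarithm of their density ratio is $2\delta+O(\delta^2)$.

*Performing a move.* Suppose that $U^j$ is a solution on $[0,T_j[$ for a finite schedule that ends with an off-phase. Let $t_j<T_j$ be a time in the interior of that phase with

$$
u(t_j,0\pm)=0,\qquad d:=\ln\frac{\rho(t_j,0-)}{\rho(t_j,0+)}\in\,]0,d_0].
$$

At the start we may take $t_0=2$ and $T_0=3$. By (2.1) we may assume $\rho(t_j,0-)=1$.

Since $U^j(t_j)\in\mathrm{BV}$, its variations on $]-r,0[$ and $]0,r[$ add up to at most $d^4$ for some $r>0$. Extend its restriction to $]-r,r[$ by constants. Let $\tilde U$ be the solution that has these data at time $t_j$ and whose valve is open on $t_j+\lambda\mathcal A$ or $t_j+\lambda\mathcal B$, according to the desired move.

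Condition (5.8) is invariant under dilations. So for every $\lambda>0$, Corollary 5.5 provides a time

$$
t_{j+1}=t_j+\lambda t'<T_{j+1}:=t_j+13\lambda/(kd).
$$

Choose $\lambda$ so small that $T_{j+1}<T_j$ and $\Lambda(T_{j+1}-t_j)<r/4$. By Lemma 3.1(i), $\tilde U=U^j$ for $r/4<|x|<3r/4$ and $t_j\le t<T_{j+1}$.

Let $U^{j+1}$ equal $\tilde U$ for $t\ge t_j$, $|x|<r/2$, and equal $U^j$ elsewhere. It is a solution on $[0,T_{j+1}[$ with two more off-phases. The move changes $d$ to $d'$ and changes the logarithm of the density to the left of the valve by $\ell'$.

*Amplification.* Let $m=\lceil64C_1/\kappa_1\rceil$. Fix $d_*\le d_0/2$, small in terms of $C_1$ and $\kappa_1$, and take $\delta_0\le d_*/3$.

Apply move (a) until $d\ge d_*$. Each move lowers $d^{-2}$ by at least $\kappa_1$, so at most $C\delta^{-2}$ moves are needed. Afterwards $|d-d_*|\le C_1d_*^3$. In each of these moves

$$
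\ell'\le C_1d^4\le(C_1/\kappa_1)\,d_*\,(d'-d).
$$

So the logarithm of the left density increases by at most a constant in total.

*Evacuation.* From now on we proceed in rounds. A round consists of one move (c) followed by $m$ corrections. A correction is move (a) if $d<d_*$, and move (b) otherwise.

Put $e=8C_1d_*^3$. As long as $d_*/2\le d\le2d_*$, every move changes $d$ by at most $e$. A correction changes it by at least $\kappa_1d_*^3/8\ge e/m$, in the direction of $d_*$. Thus, if $|d-d_*|\le e$ at the beginning of a round, then $|d-d_*|\le2e\le d_*/2$ throughout the round, and $|d-d_*|\le e$ at its end. The rounds can therefore be repeated indefinitely.

In each round the logarithm of the left density changes by at most

$$
-\kappa_1d_*^3/8+16mC_1d_*^4\le-\kappa_1d_*^3/16.
$$

After $C(1+\ln(1/\varepsilon))$ rounds the left density is below $\varepsilon$. The right density is smaller still, because $d>0$. Counting two off-phases per move gives the stated bound.

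Finally, the times $t_j$ increase to a limit $t_*$ with $t_*<T_j$ for all $j$, and $U^i=U^j$ on $[0,t_j]$ for $i\ge j$. This defines an infinite schedule and a solution on $[0,t_*[$. A dilation makes $t_*=T$. ∎

## 6. Conclusion and future work

The uniform bounds that hold for on/off-control of scalar conservation laws fail in gas dynamics, even near a state at rest. For the full Euler equations an ideal passive valve can cause blow-up in finite time. For the isentropic equations it can drive the density to zero, and the number of switchings at which small data of size $\delta$ first permit a fixed loss of density has order $\delta^{-2}$. A small data version of the calculus of [20] for these systems must therefore restrict the admissible schedules in terms of the data. For (1.2), Theorem 4.3 gives the largest possible range of $n_\sigma$, up to a constant factor.

Our constructions use phases whose lengths decrease very rapidly, and the extreme states occupy correspondingly thin layers at the valve. They describe the limits of the inviscid model with instantaneous switching. A minimal phase length $\ell$ on a horizon $T\ge\ell$ restores the small data theory for (1.2) when $\delta^2T/\ell$ is small, by Theorem 4.3. We do not know the optimal condition in terms of $\ell$.

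We have not determined the critical number of switchings for the full Euler equations. Nor have we addressed differentiability with respect to the switching times in the range of Theorem 4.3, where the total variation may be of order $1/\delta$.
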